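# CrossAudit: Dictionary-Free Certification for Long-Tailed Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

TailSafe certifies a classifier correction under label shift when the target prior lies in a declared list of $L$ priors. Its execution guarantee degrades with $\log L$ and with the logarithm of the number of witnesses. CrossAudit gives the same risk control for any closed prior family, including the whole simplex, with no dependence on the number of witnesses. Given enough target inputs and no missing classes, its source-label requirement is governed by

$$s+\min\{\log L,\ \sqrt{sk}\},\qquad s\asymp\log(1/\delta),$$

where $k$ counts the prior directions that the witnesses leave unresolved. Discretizing these directions would cost order $k$. The procedure needs neither $k$ nor the class-response matrix. A matching lower bound holds for all $k$, $L$ and $\delta\le1/8$, even with unlimited target inputs. On an explicit $C$-class family at fixed confidence, CrossAudit needs a factor of order $\sqrt C$ fewer labels than TailSafe.

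## 1 Introduction

A prior correction can help a long-tailed classifier on average and still harm a group of classes. TailSafe (Anonymous, 2027) therefore releases a correction only after checking its risk budgets under every prior compatible with the unlabeled target data. Its Theorem 1 controls erroneous release. Its Theorem 2 gives margins sufficient for release. Both require the true prior to appear in a finite dictionary, which raises a question: *how much evidence is needed when no such list is available?*

Validity extends easily, since only the true prior must be covered. Execution is harder. If $k$ directions remain unresolved, some compatible prior aligns with the audit noise in all of them. A rule that checks every compatible prior can then need order $k$ times as many labels as one that knows the prior. Section 5 shows that TailSafe does incur this loss.

Much of the apparent variation of the gain across priors is noise, and noise is uncorrelated between two halves of the audit sample. **The variation of the gain over compatible priors can be bounded with far fewer labels than are needed to estimate the gain under all of them.** The main obstacle is that the unresolved directions are themselves unknown, because the class responses are estimated from equally scarce labels.

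The contributions are:

- ❶ **Certification without a dictionary.** Risk control and protected preservation hold for arbitrary closed prior families, unequal class counts and missing classes (Theorem 1).
- ❷ **A square-root evidence requirement.** Execution costs $s+\min\{\log L,\sqrt{sk}\}$, adaptively in $k$ and in the sparsity of error changes (Theorem 2). The new audit can be added to TailSafe without weakening either of its theorems (Corollary 1).
- ❸ **Optimality.** This factor is necessary in both places where it enters the execution condition, and so is the coefficient on the residual ambiguity (Theorem 3).

## 2 Related Work

**Label-shift uncertainty.** Si et al. (2024) propagate entrywise confusion-matrix intervals through Gaussian elimination. Li, Han & Ma (2026) obtain the tightest region implied by such intervals, with diameter bounds under invertibility. Choi (2026) treats partially identified priors when the class responses are known. Bai et al. (2026) and Budanova & Mbakop (2026) give asymptotically valid tests for linear systems with estimated coefficients. The guarantees below are finite-sample, allow an unknown response matrix of any rank, and include optimal power. Dimension-free moment matching follows Iyer et al. (2014) and Dussap et al. (2023).

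**Safe execution.** The budget formulation, compatibility step, paired losses and protection rule are TailSafe's. Independent safety testing and the intersection–union argument go back to Thomas et al. (2019) and Berger & Hsu (1996).

**Quadratic statistics.** Square-root dimension costs are classical in signal detection and honest confidence balls (Li, 1989; Ingster & Suslina, 2003; Robins & van der Vaart, 2006). Second-order statistics have been used to estimate learnability (Kong & Valiant, 2018) and to test for bias (Liu et al., 2020). Closest in application, Paes et al. (2023) test for disparities among many groups at a cost of the square root of their number. Their setting has no target moments or response matrix. Identity (10) below is a form of the doubly robust decomposition for inverse problems (Bennett et al., 2023). The lower bounds use Ingster's mixture method and moment matching as in tolerant testing (Kania et al., 2025). The new steps are Lemmas 2 and 3, which control the quadratic statistic over all witness combinations at once when the responses are estimated.

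## 3 CrossAudit: Setup and Method

Vector norms are Euclidean. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 3.1 Deployment setting and budget margins

There are $C$ classes with unknown input laws $P_c$. The unlabeled batch $T$ has $m$ i.i.d. draws from $\sum_c\pi_cP_c$. The prior $\pi$ lies in a declared closed set $\mathcal Q\subseteq\Delta^{C-1}$ of cardinality $L\le\infty$. A closed subset $\mathcal P_0$ is protected.

A frozen witness $\phi$ takes values in a subset of the unit ball of $\mathbb R^J$ of diameter at most one. TailSafe's stacked softmax witness, divided by two, qualifies. Let $M$ have columns $M_c=\mathbb E_c\phi(X)$.

Three independent labeled folds $S_0,S_1,S_2$, independent of $T$, each contain $n_c\ge0$ i.i.d. draws from $P_c$. They can be taken from TailSafe's identification split and the two halves of its audit split. Let $\mathcal O=\{c:n_c>0\}$ be nonempty. The pre-audit information $\mathcal F_{\rm pre}$ consists of $S_0$, $T$ and any selection data, and is independent of $(S_1,S_2)$. It determines a candidate classifier $f_1$, to be compared with the baseline $f_0$.

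On class $c$, set
$$Z=\mathbf 1\{f_0(X)\ne c\}-\mathbf 1\{f_1(X)\ne c\},\qquad d_c=\mathbb E_cZ,\qquad p_c=\mathbb E_cZ^2 .$$
Each constraint $h$ in a finite set $\mathcal H$ has a budget $\beta_h\in[0,1]$ and a class group with indicator vector $e_h$. The overall constraint has $e_h=\mathbf 1$. Put $u_h=e_h\odot(d+\beta_h\mathbf 1)$. The candidate violates budget $h$ exactly when $\pi^\top u_h<0$.

Fix $\delta_{\rm id},\delta_{\rm r},\kappa\in(0,1)$ and let
$$s=\log\max\{10/\delta_{\rm id},\ 40/\delta_{\rm r},\ 40|\mathcal H|/\kappa\}.$$

### 3.2 Euclidean identification of compatible priors

For $c\in\mathcal O$, define
$$x(q)_c=q_c/\sqrt{n_c},\qquad o_c=\sqrt{n_c},\qquad \eta(q)=\sum_{c'\notin\mathcal O}q_{c'} .$$
Let $A$ have columns $\sqrt{n_c}M_c$ for $c\in\mathcal O$, and let $A_j$ be its empirical version on $S_j$. With $\widehat\mu$ the mean of $\phi$ on $T$, retain
$$\mathcal U=\big\{q\in\mathcal Q:\ \|\widehat\mu-A_0x(q)\|\le\eta(q)+4\sqrt s\,(\|x(q)\|+m^{-1/2})\big\}.$$
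If $\mathcal U$ is empty or meets $\mathcal P_0$, keep the baseline. Otherwise choose, before the audit, a point $\widehat q\in\mathcal U$ and numbers $\rho>0$, $\bar\eta$ with
$$\rho\ge\sup_{q\in\mathcal U}\|x(q)\|,\qquad \bar\eta\ge\sup_{q\in\mathcal U}\eta(q).$$
Thus $\rho^{-2}$ is a lower bound on the effective source sample size. Write $\widehat x=x(\widehat q)$ and $\varepsilon=\bar\eta+4\sqrt s(\rho+m^{-1/2})$.

Define a positive semidefinite matrix $H$ by
$$\|z\|_H^2=z^\top Hz=\min_{w\in\mathbb R^J,\,b\in\mathbb R}\big\{\rho^2\|z-A_0^\top w-bo\|^2+\varepsilon^2\|w\|^2+\bar\eta^2b^2\big\}.\tag{1}$$
For $q,q'\in\mathcal U$, the difference $\Delta=x(q)-x(q')$ satisfies $\|\Delta\|\le2\rho$, $\|A_0\Delta\|\le2\varepsilon$ and $|\langle o,\Delta\rangle|\le\bar\eta$. Cauchy–Schwarz gives
$$|\langle z,x(q)-x(q')\rangle|\le3\|z\|_H\quad\text{for all }z.\tag{2}$$

### 3.3 Cross-half auditing

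Fix $h$ and suppress it from the notation. Let $y_c=\sqrt{n_c}\,u_c$, with empirical version $y_j$ on $S_j$. For $v\in\mathbb R^J$, form
$$z_j(v)=y_j+(A_0-A_j)^\top v,\qquad j=1,2.$$
Both vectors have conditional mean $z(v)=y+(A_0-A)^\top v$. The added term has small average under the true prior. It also turns a gain explained by the true responses, $y=A^\top v$, into one explained exactly by the estimated responses, $z(v)=A_0^\top v$.

The change scale and its estimate are
$$\sigma^2=1\wedge\max_c\Big(p_c+\frac{s+\log C}{n_c}\Big),\qquad \widehat\sigma^2=1\wedge\max_c\Big(2\widehat p_c+\frac{3(s+\log C)}{n_c}\Big).$$
Here $\widehat p_c$ is computed on $S_1$, and the maxima run over the observed classes of the group. Both scales equal one if there are none. For a matrix or column vector $B$, write $[B]_t=\|B\|_F+\sqrt t\,\|B\|_{\rm op}$. Set
$$\widehat\nu(v)^2=\widehat\sigma^2+\|v\|^2,\qquad \widehat\lambda=\sqrt s\,\big(7[H]_s+\|(A_0-A_2)H\|_F\big),$$
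$$R(v)=2\,z_1(v)^\top Hz_2(v)+1300\,\widehat\lambda\,\widehat\nu(v)^2 .$$
The audit computes two lower bounds on the margin:
$$\Gamma^{\rm quad}=\sup_v\big\{\langle\widehat x,z_1(v)\rangle-\bar\eta-16\rho\sqrt s\,\widehat\nu(v)-3\sqrt{R(v)}\big\},\tag{3}$$
$$\Gamma^{\rm dir}=\inf_{q\in\mathcal U}\langle x(q),y_1\rangle-\bar\eta-12\widehat\sigma\rho\sqrt s .$$
If the quadratic polynomial $R$ takes a negative value, set $\Gamma^{\rm quad}=-\infty$. Otherwise (3) is a second-order cone program whose size does not depend on $L$.

**Execution.** A constraint is *checked* if some prior in $\mathcal U$ gives its group positive mass. Execute $f_1$ if $\max\{\Gamma_h^{\rm quad},\Gamma_h^{\rm dir}\}\ge0$ for every checked $h$. Otherwise keep $f_0$.

## 4 Dictionary-Free Guarantees

### 4.1 Risk control for arbitrary prior families

**Theorem 1 (Risk control without a dictionary).** *For every closed $\mathcal Q\ni\pi$ and every pre-audit selector, CrossAudit executes a budget-violating candidate with probability at most $\delta_{\rm id}+\delta_{\rm r}$. If $\pi\in\mathcal P_0$, it executes with probability at most $\delta_{\rm id}$.*

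The proof shows that $R(v)\ge\|z(v)\|_H^2$ for all $v$ simultaneously, so (3) may optimize $v$ on the audit data (Appendix A).

### 4.2 Margins sufficient for execution

Let $\theta=4(\sqrt C+\sqrt s)$. The *unresolved dimension* $k$ is the number of eigenvalues of $A^\top A$ below $\theta^2$. Always $k\le C$, and $k=\dim\ker M$ once all counts are large enough. Define
$$k_*=\min\Big\{C,\ k+\frac{\bar\eta^2+s/m}{\rho^2}\Big\},\qquad \Lambda=s+\min\{\log L,\ \sqrt{sk_*}\}.$$
If $\bar\eta=0$ and $m\ge\rho^{-2}$, then $\Lambda\asymp s+\min\{\log L,\sqrt{sk}\}$. Ambiguity is measured by
$$\Omega_h(t)=\inf_{v,b}\Big\{t\|v\|+\bar\eta|b|+\rho\Big(\sum_{c}n_c\big(u_{h,c}-\langle v,M_c\rangle-b\big)^2\Big)^{1/2}\Big\}.$$
The procedure uses none of $k$, $\Lambda$ or $\Omega_h$.

**Theorem 2 (Execution at square-root cost).** *There are a universal constant $K$ and an event $\mathcal E$, determined by $(S_0,T)$ and of probability at least $1-\delta_{\rm id}$, with the following property. On any pre-audit realization in $\mathcal E$ that reaches the audit, if every checked $h$ satisfies*
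$$\pi^\top u_h\ \ge\ K\Big[\underbrace{\Omega_h\big(\bar\eta+\sqrt{s/m}+\rho\sqrt\Lambda\big)}_{\text{ambiguity}}+\underbrace{\sigma_h\,\rho\sqrt\Lambda+\bar\eta}_{\text{audit evidence}}\Big],\tag{4}$$
*then $\Pr(\text{execute}\mid\mathcal F_{\rm pre})\ge1-\kappa$.*

The cross-half statistic has an error governed by Frobenius norms involving $H$, and these grow as $\sqrt{k_*}$ (Appendix B).

**Long-tailed sample requirements.** Take the continuum $\mathcal Q=\{q:\max_cq_c\le W/C\}$, with $n_c=n$, $m\ge Cn$ and $\rho^2=W/(Cn)$. Suppose that $u_h=M^\top v+b\mathbf 1$ for unknown $v,b$. A positive margin $\gamma$ satisfies (4) once
$$Cn\ \gtrsim\ \frac{W(1+\|v\|^2)(s+\sqrt{sk})}{\gamma^2}.$$
For fixed $W$, $\|v\|$ and confidence, three labels per class therefore certify margins of order $C^{-1/4}$, whatever the rank of $M$.

**Relation to TailSafe's condition.** TailSafe's Proposition 1 writes its modulus as
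$$\omega_M(u,t)=\inf_v\{t\|v\|_1+\operatorname{osc}(u-M^\top v)\},$$
where osc is the largest entry minus the smallest. Let $\chi=\rho^2\sum_cn_c$. This bounds the second moment of the compatible importance weights on observed classes. Choose $b$ to be the midrange of $u_h-M^\top v$, so that $|b|\le2+\|v\|$. Then, for $t\ge\bar\eta$,
$$\Omega_h(t)\le\max\{2,\sqrt\chi/2\}\,\omega_M(u_h,t)+2\bar\eta.\tag{5}$$
Thus (4) replaces $\|v\|_1$ by the smaller $\|v\|$ but charges $\sqrt\chi$ on the residual. Theorem 3(c) shows that this charge is unavoidable at the square-root rate. TailSafe's audit term also uses direction-specific variances, so on a small dictionary neither condition implies the other. One rule achieves both.

**Corollary 1 (No loss on finite dictionaries).** *For finite $\mathcal Q$ there is a rule that satisfies TailSafe's Theorems 1 and 2 with unchanged constants. Whenever it reaches both audits, it also satisfies Theorem 2 above, with CrossAudit's two failure allowances set to $\delta_{\rm r}/6$.*

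### 4.3 Margins necessary for execution

Consider only the overall constraint, with zero budget, no protected priors and $n_c=n$. A rule may use all $3n$ labeled inputs per class and any number of target inputs. It is *$\delta$-valid for $\mathcal Q$* if it executes with probability at most $\delta$ whenever $\pi\in\mathcal Q$ and $\pi^\top d<0$.

**Theorem 3 (Matching lower bounds).** *Let $\delta\le1/8$ and $\ell=\log(1/\delta)$. For integers $D\ge2$ and $L\ge1$, let $\Lambda_0=\ell+\min\{\log L,\sqrt{D\ell}\}$. There are classifiers, witnesses and instances as follows.*

*(a) **Audit term.** Let $C\ge4D$, $0<p\le1$ and $pDn\ge\Lambda_0$. A dictionary $\mathcal Q_0\ni\pi$ has at most $L$ priors, each with $\|x(q)\|^2=1/(2Dn)$. Moreover $\dim\ker M=3D$, $p_c=p/4$, and*
$$d=\gamma\mathbf 1,\qquad\gamma=\tfrac1{36}\sqrt{p\Lambda_0/(Dn)}.$$
*Every rule that is $\delta$-valid for some $\mathcal Q\supseteq\mathcal Q_0$ executes with probability below $1-\delta$.*

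*(b) **Ambiguity radius.** Let $C=4D$, $V\ge2$ and $Dn\ge V^2\Lambda_0$. The same conclusion holds with at most $L+1$ priors, each with $\|x(q)\|^2\le1/(Dn)$, and with*
$$d=M^\top v,\qquad\|v\|=V,\qquad\pi^\top d=\tfrac V{36}\sqrt{\Lambda_0/(Dn)}.$$

*(c) **Residual coefficient.** Let $N=C-1$ be even, $36\le W\le\sqrt N$ and $n\ge N\log N$. Let $\mathcal Q=\{q:\max_cq_c\le W/N\}$ and $\rho^2=W/(Nn)$. Every $\delta$-valid rule executes with probability at most $1/4$ on some instance with $\phi=0$, $p_c=1/N$ and*
$$\pi^\top d\ \ge\ \max\Big\{\tfrac{\sqrt W}{12}\operatorname{osc}(d),\ \ \tfrac1{88}\sqrt{p_c}\,\rho\,(N^2/W)^{1/6}\Big\}.$$

To compare with Theorem 2, take $\delta_{\rm id}=\delta_{\rm r}=\kappa=\delta/2$, so that $s\asymp\ell$.

In (a), suppose that $np\ge s+\log C$, $m\ge Dn$, and either $C=4D$ or $n\ge2\theta^2$. Then $k\asymp D$, $\sigma^2\asymp p$ and $\Omega=0$. For $\mathcal Q=\mathcal Q_0$, the right side of (4) is at most a universal multiple of $\gamma$. Appendix C.2 shows the same for the full simplex when $L=2^D$ and $n\ge128s$.

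In (b), $\Omega(t)\le Vt$ and the audit term is negligible for large $V$. Hence $\Lambda$ cannot be reduced inside $\Omega$ either.

In (c), fix $\delta$ and let $W\to\infty$ with $W=o(\sqrt N)$. The margin is then of larger order than the audit term, and $\chi\asymp W$. Hence $\Omega$ cannot be replaced in (4) by $o(\sqrt\chi)\,\omega_M$.

## 5 Comparison with Prior-by-Prior Auditing

The gain over TailSafe concerns the procedures themselves as well as their sufficient conditions.

**Proposition 1 (Separation).** *For $C=4D\ge8$ and $0<\gamma\le1/36$, there are a dictionary of $2^D$ priors and an instance with $d=\gamma\mathbf 1$ on which the following holds. Given the same witnesses and data, TailSafe executes with probability at most $162/D$ whenever $n\le(36\gamma)^{-2}$. CrossAudit executes with probability at least $1-\delta_{\rm id}-\kappa$ whenever $n\gtrsim(s+\sqrt{sD})/(D\gamma^2)$.*

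At fixed confidence and small $\gamma$, the label requirements differ by a factor of order at least $\sqrt C$.

## 6 Conclusion

Certification under label shift does not require a finite list of priors. The worst-case cost of removing the list is the square root of the number of unresolved prior directions. A cross-half audit attains this cost without knowing those directions.

# Appendix

## A Finite-Sample Validity

### A.1 A concentration bound

The quadratic-form inequality of Hsu, Kakade & Zhang (2012) implies that, for a fixed matrix $\Phi$, a vector $\epsilon$ of independent uniform signs and $t>0$,
$$\Pr\big(\|\Phi\epsilon\|>\|\Phi\|_F+\sqrt{2t}\,\|\Phi\|_{\rm op}\big)\le e^{-t}.\tag{6}$$

**Lemma 1 (Classwise noise).** *Let $\psi_{ci}$, for $c\in\mathcal O$ and $i\le n_c$, be independent random vectors with independent copies $\psi'_{ci}$. Suppose that $\mathbb E\|\psi_{ci}-\psi'_{ci}\|^2\le\tau^2$ and*
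$$\Pr\Big(\max_c n_c^{-1}\sum_i\|\psi_{ci}-\psi'_{ci}\|^2>\tau^2\Big)\le\zeta .$$
*Let $F$ have columns $n_c^{-1/2}\sum_i(\psi_{ci}-\mathbb E\psi_{ci})$. For fixed matrices $B_1,\dots,B_N$, with probability at least $1-2(e^{-s}+\zeta)$,*
$$\|FB_l\|_F\le2\tau[B_l]_{s+\log N}\quad\text{for all }l.$$

*Proof.* Put $t=s+\log N$ and build $F'$ from the copies. Its columns are independent and centered, so $\mathbb E\|F'B_l\|_F^2\le\tau^2\|B_l\|_F^2/2$. Thus $\|F'B_l\|_F\le\tau\|B_l\|_F$ with probability at least $1/2$. Apply this, conditionally on $F$, to the first index at which the claim fails. The failure probability is then at most twice the probability that, for some $l$,
$$\|(F-F')B_l\|_F>\tau\|B_l\|_F+2\tau\sqrt t\,\|B_l\|_{\rm op}.$$

Multiplying the differences $\psi_{ci}-\psi'_{ci}$ by independent signs $\epsilon_{ci}$ preserves their joint law. Condition on differences outside the exceptional event of probability $\zeta$. Let $G_\epsilon$ have columns $n_c^{-1/2}\sum_i\epsilon_{ci}(\psi_{ci}-\psi'_{ci})$. Cauchy–Schwarz gives $\|G_\epsilon\|_F\le\tau\|\epsilon\|$ for every real vector $\epsilon$. The linear map $\epsilon\mapsto G_\epsilon B_l$ therefore has operator norm at most $\tau\|B_l\|_{\rm op}$. Summing over coordinate vectors shows that its Frobenius norm is at most $\tau\|B_l\|_F$. Inequality (6) and a union bound finish the proof. □

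For a vector $B$ and $t\ge1$, note that $[B]_t\le2\sqrt t\,\|B\|$.

### A.2 Identification and audit events

Write $x=x(\pi)$, $E_j=A_j-A$ and $s_L=s+\log L$. Let $\Pi$ project onto the $k$ eigenvectors of $A^\top A$ with eigenvalue below $\theta^2$. Let $\mathcal E$ be the event that
$$\|\widehat\mu-M\pi\|\le4\sqrt{s/m},\qquad\|E_0x\|\le4\sqrt s\,\|x\|,$$
$$\|E_0\|_F\le\theta/2,\qquad\|E_0\Pi\|_F\le2(\sqrt k+\sqrt s),$$
and, if $L<\infty$, that $\|E_0x(q)\|\le4\sqrt{s_L}\,\|x(q)\|$ for all $q\in\mathcal Q$.

Apply Lemma 1 five times with $\tau=1$ and $\zeta=0$, treating $T$ as a single class for the first bound. This gives $\Pr(\mathcal E^c)\le10e^{-s}\le\delta_{\rm id}$. Since $\|M\pi-Ax\|\le\eta(\pi)$, the true prior lies in $\mathcal U$ on $\mathcal E$.

For the rest of Appendix A and in Appendices B.1–B.2, condition on a pre-audit realization in $\mathcal E$ that reaches the audit, and fix $h$. Because $u_c\in[-1,2]$,
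$$\langle x,y\rangle-\bar\eta\le\pi^\top u\le\langle x,y\rangle+2\bar\eta.\tag{7}$$

A binomial variable $Y$ with mean $\mu$ satisfies $\mathbb Ee^Y\le e^{2\mu}$ and $\mathbb Ee^{-Y}\le e^{-\mu/2}$. Hence
$$\Pr(Y>2\mu+t)\le e^{-t},\qquad\Pr(\mu>2Y+2t)\le e^{-t}.\tag{8}$$
Taking $t=s+\log C$ and a union over classes gives $\sigma^2\le\widehat\sigma^2\le5\sigma^2$, except with probability $2e^{-s}$.

Let $F_j$ be the matrix of Lemma 1 for $\psi=(e_{h,c}Z/\sigma,\,-\phi(X))$ on $S_j$. With $\widetilde v=(\sigma,v)$ and $\nu=\|\widetilde v\|$,
$$z_j(v)=z(v)+F_j^\top\widetilde v,\qquad z(v)=y+E_0^\top v.$$
The lemma applies with $\tau=3$ and $\zeta=e^{-s}$. Indeed, $p_c\le\sigma^2$ for observed classes of the group, so $\mathbb E\|\psi-\psi'\|^2\le3$. If $\sigma=1$, then $\|\psi-\psi'\|^2\le5$ always. If $\sigma<1$, then (8) gives, except with probability $e^{-s}$ and for all those classes,
$$\sum_i(Z_i-Z_i')^2\le2\sum_i(Z_i^2+Z_i'^2)\le2(4n_cp_c+s+\log C)\le8n_c\sigma^2.$$

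Define
$$\lambda=\sqrt s\,\big([H]_s+\|E_0H\|_F\big),\qquad G(v)=\|z(v)\|_H^2+\lambda\|v\|^2,$$
and let $v_0$ minimize $G$, with $v_0=0$ if $H=0$. These objects are fixed under the conditioning. Let $\mathcal A_h$ be the event that all of the following hold:

1. $\sigma^2\le\widehat\sigma^2\le5\sigma^2$.
2. $\|F_1B\|_F\le6[B]_s$ for $B\in\{x,\ \widehat x,\ Hz(v_0),\ HE_0^\top,\ HF_2^\top\}$.
3. $\|F_2B\|_F\le6[B]_s$ for $B\in\{H,\ Hz(v_0),\ HE_0^\top\}$.
4. If $L<\infty$, then $\|F_1x(q)\|\le12\sqrt{s_L}\,\|x(q)\|$ for all $q\in\mathcal Q$.

For $B=HF_2^\top$, apply Lemma 1 conditionally on $S_2$. The total failure probability is at most $(2+9\cdot4)e^{-s}\le40e^{-s}$.

### A.3 Uniform control of the cross-half statistic

**Lemma 2 (Uniform quadratic bound).** *On $\mathcal A_h$, for all $v\in\mathbb R^J$,*
$$\|z(v)\|_H^2\le R(v)\lesssim\|z(v)\|_H^2+\lambda\nu^2 .$$

*Proof.* Since $\lambda\ge s\|H\|_{\rm op}$ and $\lambda\ge\sqrt s\,\|E_0H\|_F$,
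$$[Hz(v_0)]_s\le2\sqrt\lambda\,\|z(v_0)\|_H,\qquad[HE_0^\top]_s\le2\lambda.$$
Expanding the quadratic $G$ about its minimizer gives $G(v)\ge\|z(v_0)\|_H^2+\lambda\|v-v_0\|^2$. As $z(v)=z(v_0)+E_0^\top(v-v_0)$, it follows that for $j=1,2$,
$$\|F_jHz(v)\|\le12\sqrt\lambda\,\|z(v_0)\|_H+12\lambda\|v-v_0\|\le12\sqrt{2\lambda G(v)}.$$
Also,
$$\|F_1HF_2^\top\|_F\le12\sqrt s\,\|F_2H\|_F\le72\sqrt s\,[H]_s\le72\lambda.$$
Expand the product and use $24\nu\sqrt{2\lambda G}\le G/2+576\lambda\nu^2$:
$$\big|z_1(v)^\top Hz_2(v)-\|z(v)\|_H^2\big|\le24\nu\sqrt{2\lambda G(v)}+72\lambda\nu^2\le\tfrac12\|z(v)\|_H^2+650\lambda\nu^2.\tag{9}$$
Finally, $A_0-A_2=E_0-E_2$ and $\|E_2H\|_F\le\|F_2H\|_F\le6[H]_s$. Hence $\lambda\le\widehat\lambda\le13\lambda$. Together with $\nu^2\le\widehat\nu^2\le5\nu^2$, inequality (9) gives both claims. □

### A.4 Proof of Theorem 1

For every $v$,
$$\langle\widehat x,z_1(v)\rangle-\langle x,y\rangle=\langle F_1\widehat x,\widetilde v\rangle+\langle E_0x,v\rangle+\langle\widehat x-x,z(v)\rangle.\tag{10}$$
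On $\mathcal A_h$, the first two terms are at most $12\rho\sqrt s\,\nu$ and $4\rho\sqrt s\,\nu$ in absolute value. By (2),
$$|\langle\widehat x,z_1(v)\rangle-\langle x,y\rangle|\le16\rho\sqrt s\,\nu+3\|z(v)\|_H.\tag{11}$$
Lemma 2 and (7) now give $\Gamma^{\rm quad}\le\pi^\top u$. Likewise, $\pi\in\mathcal U$ and $|\langle x,y_1-y\rangle|\le\sigma\|F_1x\|\le12\sigma\rho\sqrt s$ give $\Gamma^{\rm dir}\le\pi^\top u$.

Suppose the candidate violates a budget, and fix one such $h$. This choice does not depend on the audit. The group has positive mass under $\pi$, so it is checked, and its check fails on $\mathcal A_h$. The conditional execution probability is at most $40e^{-s}\le\delta_{\rm r}$. Adding $\Pr(\mathcal E^c)$ proves the first claim. If $\pi\in\mathcal P_0$, then $\mathcal U$ meets $\mathcal P_0$ throughout $\mathcal E$, which proves the second. □

## B Unresolved Dimension and Execution Power

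### B.1 The size of the quadratic allowance

**Lemma 3 (Adaptation to the unresolved dimension).** *On $\mathcal E$, $\lambda\lesssim\rho^2(s+\sqrt{sk_*})$.*

*Proof.* Definition (1) gives $\|z\|_H\le\rho\|z\|$ and $\|A_0^\top w\|_H\le\varepsilon\|w\|$. Therefore $\|H\|_{\rm op}\le\rho^2$ and $\|A_0H\|_{\rm op}\le\varepsilon\rho$. The bounds $\|H\|_F\le\rho^2\sqrt C$ and $\|E_0H\|_F\le\rho^2\theta/2$ already yield $\lambda\lesssim\rho^2(s+\sqrt{sC})$.

For the other branch of $k_*$, every vector $z$ satisfies $\|Az\|\ge\theta\|(I-\Pi)z\|$. Hence
$$\theta\,\|(I-\Pi)H\|_{\rm op}\le\|AH\|_{\rm op}\le\varepsilon\rho+\|E_0H\|_F.$$
Splitting $H=\Pi H+(I-\Pi)H$ gives
$$\|E_0H\|_F\le2\rho^2(\sqrt k+\sqrt s)+\tfrac12\big(\varepsilon\rho+\|E_0H\|_F\big),$$
so $\|E_0H\|_F\le4\rho^2(\sqrt k+\sqrt s)+\varepsilon\rho$. The same split gives
$$\|H\|_F\le\rho^2\sqrt k+\sqrt C\,\|(I-\Pi)H\|_{\rm op}\le\rho^2\sqrt k+\tfrac14\big(\varepsilon\rho+\|E_0H\|_F\big).$$
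Thus $\lambda\lesssim\rho^2\sqrt s\,(\sqrt k+\sqrt s+\varepsilon/\rho)$. To conclude, use $\varepsilon^2/\rho^2\lesssim s+(\bar\eta^2+s/m)/\rho^2$. □

### B.2 Proof of Theorem 2

Work on $\mathcal A_h$. Fix any $v,b$ and let $r=y-A^\top v-bo$.

*Quadratic bound.* Here $z(v)=A_0^\top v+bo+r$, so (1) gives $\|z(v)\|_H\le\rho\|r\|+\varepsilon\|v\|+\bar\eta|b|$. Evaluate (3) at $v$ and apply (7), (11) and Lemma 2:
$$\pi^\top u-\Gamma^{\rm quad}\lesssim\bar\eta+\rho\|r\|+\bar\eta|b|+\varepsilon\|v\|+(\rho\sqrt s+\sqrt\lambda)(\sigma+\|v\|).\tag{12}$$
By Lemma 3, $\rho\sqrt s+\sqrt\lambda\lesssim\rho\,(s+\sqrt{sk_*})^{1/2}$.

*Directional bound.* Suppose $L<\infty$. For $q\in\mathcal U$, the event $\mathcal E$ gives $\|A(x-x(q))\|\le2\varepsilon+8\rho\sqrt{s_L}$. Hence
$$\langle x-x(q),y\rangle\le2\rho\|r\|+\bar\eta|b|+(2\varepsilon+8\rho\sqrt{s_L})\|v\|.$$
Item 4 of $\mathcal A_h$ gives $|\langle x(q),y_1-y\rangle|\le12\sigma\rho\sqrt{s_L}$. So (12) also holds for $\Gamma^{\rm dir}$, with $\rho\sqrt{s_L}$ in place of $\rho\sqrt s+\sqrt\lambda$.

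Take the better of the two bounds and then the infimum over $v,b$. For a universal $K$, the gap $\pi^\top u-\max\{\Gamma^{\rm quad},\Gamma^{\rm dir}\}$ is at most the right side of (4). All events $\mathcal A_h$ hold together with conditional probability at least $1-40|\mathcal H|e^{-s}\ge1-\kappa$, and then every check passes. □

### B.3 Proof of Corollary 1

TailSafe's radius (its Eq. 9) is the minimum of a Hoeffding term and an empirical Bernstein term. Delete the Hoeffding term. Its validity proof (its Lemma 4) then needs only two of its three events, so the audit errs with probability at most $2\delta_{\rm r}/3$. Its power proof (its Lemma 5) uses only the Bernstein term, so its Theorem 2 is unchanged.

Keep TailSafe's identification, protection veto and selector. Run CrossAudit on the selected candidate with both failure allowances equal to $\delta_{\rm r}/6$, and execute if either audit passes. The violation probability is at most $\delta_{\rm id}+2\delta_{\rm r}/3+\delta_{\rm r}/3$. The veto is unchanged, and each execution guarantee is inherited from its own audit. □

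## C Lower Bounds

### C.1 A mixture bound

Arrange $4D$ classes into $D$ blocks, each consisting of two pairs. A sign vector $\xi\in\{\pm1\}^D$ marks one pair in each block as *active*.

**Lemma 4 (Finite sign mixtures).** *Let $\mathbb P$ and $\mathbb P_\xi$ be data laws with the same target marginal and the same laws for classes outside the blocks. Suppose that an observation of class $c$ in block $i$ has likelihood ratio $1+\xi_iG_c$, where $\mathbb EG_c=0$ and $\mathbb EG_c^2=\zeta$ under $\mathbb P$. Suppose also that $12nD\zeta\le\Lambda_0/3$. Then there is a list of $L$ sign vectors such that any event of probability at most $\delta$ under each listed $\mathbb P_\xi$ has $\mathbb P$-probability below $1-\delta$.*

*Proof.* Put $a=12n\zeta$. The full likelihood ratios satisfy
$$\mathbb E\mathcal L_\xi\mathcal L_{\xi'}=\prod_i(1+\xi_i\xi_i'\zeta)^{12n}\le e^{a\langle\xi,\xi'\rangle}.$$
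Let $\bar{\mathcal L}$ be their average over a list. Always $\mathbb E\bar{\mathcal L}^2\le e^{aD}$. For an i.i.d. uniform list, the expected value of $\mathbb E\bar{\mathcal L}^2$ is at most $e^{aD}/L+e^{a^2D/2}$. Since
$$aD\le\Lambda_0/3\le\max\big\{\ell/2,\ \min\{\log L,\sqrt{D\ell}\}\big\},$$
some list has $\mathbb E\bar{\mathcal L}^2\le1+\delta^{-1/2}$. If an event contradicted the claim, Cauchy–Schwarz on its complement would give $(1-\delta)^2\le\delta+\sqrt\delta$. This is false for $\delta\le1/8$. □

Randomized rules are covered by including their seed in the data.

### C.2 Proof of Theorem 3(a)

An input is $X=(c',w)$. The *tag* $c'$ is uniform on the block of the true class, and $w\in\{-1,0,1\}$. If $w=1$, then $f_1$ predicts $c'$ and $f_0$ predicts a class outside the block. If $w=-1$ the roles are reversed, and if $w=0$ the classifiers agree. Thus $Z=w\,\mathbf 1\{c'=c\}$ on class $c$.

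Given the class and tag, let $\Pr(w=\pm1)=p(1\pm t)/2$. The safe instance has $t=g:=4\gamma/p\le1/9$ everywhere, so $d_c=\gamma$ and $p_c=p/4$. Each of the other $C-4D$ classes has its own inputs and the same law of $Z$, and is never perturbed. The witness has one coordinate for each block and each extra class, and equals the corresponding unit vector divided by $\sqrt2$. Then $\dim\ker M=3D$, and the nonzero eigenvalues of $A^\top A$ are at least $n/2$.

Let $q_\xi$ be uniform on the $2D$ active classes. Under the safe laws, all $q_\xi$ give the same target marginal. Define $\mathbb P_\xi$ by the prior $q_\xi$ and the following values of $t$:

| Class | Own tag | Partner's tag | Other tags |
|---|---|---|---|
| Active | $-g$ | $3g$ | $g$ |
| Inactive | $3g$ | $-g$ | $g$ |

The two active classes of a block average to $t=g$ at every tag, so the target marginal is unchanged. The target gain is $-\gamma$. The likelihood ratios have the form required by Lemma 4, with
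$$\zeta=\frac{2pg^2}{1-g^2}\le\tfrac94pg^2,\qquad12nD\zeta\le27nDpg^2=\Lambda_0/3.$$
Let $\mathcal Q_0$ consist of the priors in the resulting list, and let $\pi$ be any of them. Apply the lemma to the event of execution. □

**The full simplex.** Let $\mathcal Q=\Delta^{C-1}$, $n\ge128s$ and $m\ge Dn$. In this instance $A_0=A$. On $\mathcal E$, every $q\in\mathcal U$ satisfies
$$\frac{\|q\|}{\sqrt2}\le\|Mq\|\le\|M\pi\|+4\sqrt{s/n}\,\|q\|+8\sqrt{s/m}\le\frac{2}{\sqrt{2D}}+\frac{\|q\|}{2\sqrt2}.$$
Hence $\|q\|\le4/\sqrt D$, and $\rho^2=16/(Dn)$ is admissible. With $L=2^D$ in the lower bound, $\Lambda_0\asymp\ell+\sqrt{D\ell}$, which matches (4).

### C.3 Proof of Theorem 3(b)

Let $\gamma=\frac V{36}\sqrt{\Lambda_0/(Dn)}\le1/36$. An input consists of a tag, uniform on the two pairs of the true block, and an independent $w\in\{\pm1\}$. The candidate predicts the first member of the tagged pair and the baseline predicts the second. Thus $d_c=1/2$ for first members and $d_c=-1/2$ for second members.

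In the safe instance, $\mathbb E_cw=\pm1/V$ with the same signs. For $\phi=w/2$ this gives $d=VM^\top$. The safe prior puts weights $(\frac12+\gamma,\frac12-\gamma)/D$ on the first pair of each block. Its gain is $\gamma$, and the target mean of $w$ in each block is $2\gamma/V$.

Under $\mathbb P_\xi$, put weights $(\frac12-\gamma,\frac12+\gamma)/D$ on the active pairs. Shift $\mathbb E_cw$ by $4\gamma/V$ for active classes and by $-4\gamma/V$ for inactive ones. The gain is $-\gamma$. The target mean of $w$ in each block is again $2\gamma/V$, so the target marginal is unchanged. Finally,
$$\zeta=\frac{(4\gamma/V)^2}{1-V^{-2}},\qquad12nD\zeta\le\frac{256\,nD\gamma^2}{V^2}\le\Lambda_0/3.$$
Apply Lemma 4 and add the safe prior to the list. □

### C.4 Proof of Theorem 3(c)

Group $N$ classes into pairs. Their inputs are $(c',w)$, with $c'$ uniform on all $N$ classes and $w\in\{\pm1\}$. Define the classifiers as in C.2, using the remaining class as the outside prediction. Put
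$$a=\tfrac1{40}(W^2/N)^{1/3}\le\tfrac1{40},\qquad g^2=\frac{aN}{48n},\qquad\alpha=\frac2W,\qquad\tau^2=\frac{4\alpha}{1-\alpha}\le\frac9W\le\frac14.$$
The remaining class has its own inputs, gain $g/N$ and change probability $1/N$.

Each pair has a parameter $t\in[-2,2]$. For a class in that pair, the mean of $w$ is $g(1+t)$ at its own tag, $g(1-t)$ at its partner's tag, and $g$ elsewhere. Its gain is $g(1+t)/N$. Every prior on the $N$ classes that is symmetric within pairs gives the same target marginal, whatever the parameters.

Draw the parameters independently from one of two laws.

- *Safe law:* $t=\pm\tau$ with equal probability. The prior is uniform on the $N$ classes.
- *Unsafe law:* $t=-2$ with probability $\alpha$, and $t=2\alpha/(1-\alpha)$ otherwise. If at least $N/(2W)$ pairs have $t=-2$, the prior is uniform on their classes. It then lies in $\mathcal Q$ and has negative gain. Otherwise the prior is uniform on the $N$ classes. By Chernoff's bound, this exception has probability at most $e^{-N/(8W)}<0.012$.

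Both laws have mean zero and variance $\tau^2$. For $l\ge3$, their $l$-th moments differ by at most $2^{l-1}\tau^2$.

The tags have the same law in both mixtures. Call an observation *informative* if its tag lies in its own pair. Except with probability $Ne^{-4n/N}\le N^{-3}$, each pair has at most $24n/N$ informative observations. Condition on such tags.

Relative to $t=0$, a pair with $I$ informative observations has likelihood ratio $\prod_{i\le I}(1+tG_i)$, where $G_i=\pm gw_i/(1+gw_i)$. The $G_i$ are independent and centered, with $|G_i|\le2g$, $\mathbb EG_i^2\le2g^2$ and $2Ig^2\le a$. By the arithmetic–geometric mean inequality, the safe mixture has density at least
$$\prod_i(1-\tau^2G_i^2)^{1/2}\ge(1-2a\tau^2)^{1/2}\ge\tfrac12 .$$
Products of the $G_i$ over distinct index sets are orthogonal. The chi-square divergence between the two mixtures for one pair is therefore at most
$$2\sum_{l\ge3}\frac{a^l}{l!}\,4^{l-1}\tau^4\le28a^3\tau^4.$$
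Summing over pairs, the Kullback–Leibler divergence is at most $14Na^3\cdot81/W^2<0.018$. Pinsker's inequality bounds the total variation distance by $0.1$.

A valid rule thus executes under the safe mixture with probability at most $\delta+0.012+0.1+N^{-3}<1/4$. The same bound holds for some safe instance. That instance has $\pi^\top d\ge g/(2N)$ and $\operatorname{osc}(d)\le2\tau g/N\le6g/(N\sqrt W)$. It also has
$$\frac{(\pi^\top d)^2}{p_c\rho^2}\ge\frac{g^2n}{4W}=\frac{(N^2/W)^{1/3}}{7680}.$$
These are the two claimed inequalities. □

### C.5 Proof of Proposition 1

Use the safe instance of C.2 with $p=1$, $g=4\gamma$ and all $2^D$ priors $q_\xi$. For CrossAudit, take $\rho^2=1/(2Dn)$ and $\bar\eta=0$. Then $\Omega=0$, $\sigma\le1$ and $k_*\le4D$, so Theorem 2 gives the second claim.

All these priors have the same estimated moments and the same TailSafe radius. TailSafe therefore retains all of them or none. Its lower bounds never exceed the empirical gain, so execution requires
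$$\frac1D\sum_{i=1}^D\min\{Y_i,Y_i'\}\ge0,$$
where $Y_i,Y_i'$ are the audit means of $Z$ for the two pairs of block $i$. Each is an average of $4n$ independent variables with mean $\gamma$ and variance in $[1/5,1/4]$.

Let $S=4n(Y_i-Y_i')$ and $\mu_2=\mathbb ES^2\ge8n/5$. This is a sum of independent centered terms bounded by two, so $\mathbb ES^4\le4\mu_2+3\mu_2^2\le8\mu_2^2$. Hölder's inequality gives $\mathbb E|S|\ge\mu_2^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/5}$. If $n\le(36\gamma)^{-2}$, then
$$\mathbb E\min\{Y_i,Y_i'\}=\gamma-\frac{\mathbb E|S|}{8n}\le\gamma-\frac1{18\sqrt n}\le-\frac1{36\sqrt n}.$$
Each minimum has variance at most $\operatorname{Var}Y_i+\operatorname{Var}Y_i'\le1/(8n)$, and the blocks are independent. Chebyshev's inequality bounds the execution probability by $162/D$. □

## D Limitations

**Assumptions and scope.** Exact label shift and independent calibration data are still required. Optimality is worst-case over instances with the stated parameters, at equal bounds on false release and missed execution. It is not an instance-by-instance claim, and the missing-mass and target-sample terms are not shown to be optimal.

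**Constants and computation.** The constants are large and unoptimized, and no empirical gain at TailSafe's benchmark sizes is claimed. The quadratic audit is a convex program. For a general $\mathcal Q$, however, working with $\mathcal U$ and finding the smallest admissible $\rho$ can be nonconvex. Any upper bound on $\rho$ preserves the theorems.
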